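\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wu}{\omega^{\mathrm u}}
\newcommand{\wbar}{\bar\omega}
\newcommand{\tbeta}{\tilde\beta}
\newcommand{\lmax}{l^{\max}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\dst}{dst}

\begin{document}

\title{Finite-Time Buffer Centering for bittide Synchronization\\
with Unknown Latencies via Peak Holding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bittide network stays in logical synchrony by steering its oscillators so
that the elastic buffers on its links remain near prescribed offsets. The frame
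rotation theorem of Lall and Spalink centers all buffers in finite time, given a
spanning tree, a network-wide schedule, zero latency, and frequencies that
already agree exactly. We give a controller, called \emph{peak holding}, that
needs none of these. It is the same at every node, sends no messages, and knows
only a bound on the spread of the oscillator frequencies. We work in the
continuous-time fluid model on a strongly connected directed graph, with unknown
constant frequencies and latencies, local timers accurate to one percent, and
offsets that satisfy a feasibility condition. If some latencies are zero, we take
the least solution of the discontinuous closed loop. We prove that the network
reaches an exact equilibrium in finite time. If any bounded control can center
the buffers, even asymptotically, then this equilibrium is exactly centered. For a
simultaneous start on a network with symmetric positive latencies, the
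worst-case time to reach it is optimal up to a constant factor and an arbitrarily
small additive term. If centering is impossible, the equilibrium is Pareto
optimal, and the error in each buffer is at most the frequency bound times the
latency of the shortest cycle through its link.
\end{abstract}

\section{Introduction}

Machines that share a sequence of logical time steps can be programmed as one
synchronous system. The bittide mechanism~\cite{spalink,bms} provides such a
sequence without a master clock. At every tick of its oscillator, a node sends a
frame on each outgoing link and takes a frame from the elastic buffer of each
incoming link. The buffers therefore record how far the node has drifted from
its neighbors, and it uses them to correct its frequency. They are also finite,
so their occupancies must be brought to chosen offsets and kept there. This is
the buffer centering problem.

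Lall and Spalink~\cite{rotation} prove that centering can be completed in finite
time by \emph{frame rotation}, in which the nodes take turns pulsing their
frequencies in an order given by a spanning tree. Their theorem is for links with
zero latency, and assumes that an earlier stage of proportional control has
converged exactly. They leave a fully decentralized method to future work.

Latency changes the problem. The frames on a cycle of the network are divided
between the buffers and the wires, and the number on the wires depends on the
frequency. A cycle can thus have centered buffers at only one average
frequency. No node knows this frequency, and to reach a centered equilibrium
the network has to find it exactly.

In this paper we show that this can be done in finite time by identical nodes
that exchange no messages. Each node needs the sign of the largest relative
occupancy among its own buffers, a local timer accurate to one percent, and a
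bound $\kappa$ on the spread of the oscillator frequencies. Its correction never
exceeds $4\kappa$ in magnitude. We use the fluid model on a strongly connected
graph, with constant frequencies and latencies, and we extend the feasibility
assumption of~\cite{rotation} to this model (Assumption~\ref{asm:feas}). The
closed loop has a unique solution when all latencies are positive, and otherwise
our results concern its least solution. Theorem~\ref{thm:main} gives the
following.
\begin{itemize}
\item If centering is possible at all, then every buffer is exactly centered, and
  the frequencies are equal and constant, after a finite time. For a simultaneous
  start this time is at most $4R/\kappa+30\Delta$, plus a term that the designer
  may make arbitrarily small. Here $R$ is the spread of the initial phase errors
  and $\Delta$ is the latency diameter plus the largest link latency. Both terms
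  are necessary, up to constant factors, on every network with symmetric
  positive latencies (Theorem~\ref{thm:lower}).
\item If centering is impossible, the same controller reaches a Pareto optimal
  equilibrium in finite time. The buffer on link $e$ is then within $\kappa L_e$
  of its offset, where $L_e$ is the latency of the shortest cycle through $e$.
\item If the controller is run from boot, with centered buffers and previously
  free-running oscillators, that buffer is within $4\kappa L_e$ of its offset at
  all times. With bidirectional links, this bound and the previous one do not
  depend on the size of the network.
\end{itemize}

\section{Notation and preliminaries}

The network is a strongly connected directed graph with nodes $1,\dots,n$, where
$n\ge2$, and no self loops. An edge $e=j\to i$ has source $\src(e)=j$, destination
$\dst(e)=i$, and latency $l_e\ge0$. Walks are directed and may be empty. Paths and
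cycles are directed and simple. Every edge lies on a cycle, and every walk
decomposes into a path and some cycles. For a vector $a$ indexed by edges, $a(P)$
is the sum of its entries along the walk $P$, counted with multiplicity.

Let $d(j,i)$ be the least latency of a walk from $j$ to $i$, and define
\[
\lmax=\max_e l_e,\qquad
\Delta=\lmax+\max_{i,j}d(j,i),\qquad
L_e=\min\{\,l(C)\mid C\text{ is a cycle containing }e\,\}.
\]
If $\lmax>0$ then every node lies on a closed walk with latency in $(0,\Delta]$.
To find one, walk from the node until an edge of positive latency has been
crossed for the first time, and return by a shortest walk. The \emph{spread} of a
vector is its largest entry minus its smallest.

For a continuous function on a closed interval, the \emph{midpoint slope} is the
right derivative of its least concave majorant at the midpoint of the interval.

\begin{lem}\label{lem:slope}
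Suppose $f\le\ell$ on an interval, where $f$ is continuous and $\ell$ is affine,
and $f=\ell$ at a point strictly before the midpoint and at a point strictly after
it. Then the midpoint slope of $f$ is the slope of $\ell$.
\end{lem}
\begin{proof}
The majorant lies between $f$ and $\ell$, so it equals $\ell$ at the two points. By
concavity it equals $\ell$ between them.
\end{proof}

\section{Model}

We use the fluid model with latency from~\cite{occupancy}, which reduces to the
model of~\cite{rotation} when $l=0$. For each node $i$ and edge $e=j\to i$,
\begin{equation}\label{eqn:model}
\dot\theta_i(t)=\omega_i(t)=\wu_i+c_i(t),\qquad
\tbeta_e(t)=\theta_j(t-l_e)-\theta_i(t)+a_e .
\end{equation}
Here $\theta_i$ is the phase, $\wu_i$ is the constant uncontrolled frequency, and
$c_i$ is the correction. The relative occupancy
$\tbeta_e=\beta_e-\beta_e^{\mathrm{off}}$ is the number of frames in the buffer
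minus its offset, and is observed by node $i$. The constant is
$a_e=\lambda_e-\beta^{\mathrm{off}}_e$, where $\lambda_e$ is the logical latency.
Phases are locally Lipschitz, and statements about their derivatives hold almost
everywhere. Summing around a cycle $C$ gives
\begin{equation}\label{eqn:cycle}
\sum_{e\in C}\tbeta_e(t)=a(C)-\sum_{e\in C}\int_{t-l_e}^{t}\omega_{\src(e)}(s)\,ds .
\end{equation}

Node $i$ switches on our controller at time $-\sigma_i$, where
$0\le\sigma_i\le\sigma$. Thus $\sigma=0$ is a simultaneous start.

\begin{asm}\label{asm:feas}
There is an interval $[\omega^-,\omega^+]$ of length $\kappa>0$ such that
\begin{enumerate}
\item[(i)] $\omega^-\le\wu_i\le\omega^+$ for every node $i$;
\item[(ii)] $\omega^-l(C)\le a(C)\le\omega^+l(C)$ for every cycle $C$;
\item[(iii)] $\omega^--3\kappa\le\omega_i(t)\le\omega^++3\kappa$ for $t<-\sigma_i$.
\end{enumerate}
The nodes know $\kappa$ but not the interval. If $l=0$ we drop (iii) and, since
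(ii) then does not involve the interval, we take $\omega^+=\max_i\wu_i$.
If $l=0$ and $\sigma>0$, we still require (iii) for $-\sigma\le t<-\sigma_i$.
\end{asm}

Condition (ii) is the feasibility condition. By~\eqref{eqn:cycle}, it holds if
$\tbeta(t^0)=0$ at some time $t^0$ and all frequencies lay in
$[\omega^-,\omega^+]$ during $[t^0-\lmax,t^0]$. It therefore follows from
Assumption~1 of~\cite{rotation} when $l=0$. For general $l$ it follows from (i) and
the \emph{steady initial conditions} of~\cite{occupancy}, in which the oscillators
run freely until the offsets are set equal to the current occupancies.

\paragraph{Equilibria.}
An \emph{equilibrium} is a trajectory $\theta_i(t)=\omega t+\phi_i$. Its relative
occupancies are the constants $a_e-\omega l_e+\phi_j-\phi_i$, whose sum around a
cycle is $a(C)-\omega l(C)$. The network is \emph{centerable} if they all vanish
in some equilibrium. This is the case, for example, if the offsets were recorded
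while the network was in equilibrium. A trajectory has \emph{settled at time
$T\ge0$} if, for $t\ge T$, all frequencies equal one constant and $\tbeta$ is
constant. Define
\[
\wbar=\max_{C\,:\,l(C)>0}\frac{a(C)}{l(C)}\quad\text{if }\lmax>0,
\qquad\qquad \wbar=\omega^-\quad\text{if }\lmax=0 .
\]
In either case $\omega^-\le\wbar\le\omega^+$. A cycle is \emph{critical} if
$l(C)>0$ and $a(C)=\wbar\,l(C)$.

\begin{prop}\label{prop:eq}
Under Assumption~\ref{asm:feas} there exists $\phi\in\R^n$ such that
\begin{equation}\label{eqn:b}
b_e:=a_e-\wbar l_e+\phi_j-\phi_i\le0\qquad\text{for every edge }e=j\to i .
\end{equation}
For any such $\phi$ the following are equivalent: (a) $b=0$; (b) the network is
centerable; (c) some trajectory with bounded frequencies has $\tbeta(t)\to0$. If
they fail, then $\wbar>\omega^-$ and there is a critical cycle.
\end{prop}
\begin{proof}
With edge weights $a-\wbar l$, no cycle has positive weight, so we may let $\phi_i$
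be the largest weight of a walk ending at $i$.

Clearly (a) implies (b), and (b) implies (c). Suppose (c) holds. Then the
differences $\theta_i-\theta_j$ are bounded. If $i$ lies on a cycle $C$, applying
\eqref{eqn:model} along $C$ gives $\theta_i(t)-\theta_i(t-l(C))\to a(C)$. When
$l(C)>0$ it follows that $\theta_i(t)/t\to a(C)/l(C)$. So all of these ratios
equal $\wbar$, and $b(C)=0$ for these cycles. When $l(C)=0$ we have $b(C)=a(C)=0$
by (ii). Since $b\le0$ and every edge lies on a cycle, (a) follows.

If (a) fails then some cycle has $b(C)<0$. It has $l(C)>0$ and
$\omega^-\le a(C)/l(C)<\wbar$, and any cycle attaining the maximum that defines
$\wbar$ is critical.
\end{proof}

\paragraph{Normalized coordinates.}
Among the vectors satisfying~\eqref{eqn:b}, fix one that minimizes the spread of
$\theta(0)-\phi$, and call the minimum $R$. In a centerable network $\phi$ is unique
up to an additive constant, and $R$ is the spread of the initial phase errors. Let
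\begin{equation}\label{eqn:x}
x_i(t)=\theta_i(t)-\wbar t-\phi_i,\qquad\text{so that}\qquad
\tbeta_e(t)=x_j(t-l_e)+b_e-x_i(t).
\end{equation}
These coordinates are used only in the analysis.

\section{Control of Buffer Occupancy}

Proportional control sets $c_i=ky_i$, where $y_i$ is the sum of the relative
occupancies at node $i$. It converges for all latencies, but in general leaves the
buffers off center~\cite{occupancy}. Proportional-integral control~\cite{bms} and
reframing~\cite{reframing} are designed to remove this error asymptotically. Frame
rotation~\cite{rotation} removes it in finite time when $l=0$, provided that the
proportional stage has made the frequencies exactly equal. That proviso is an
idealization. Under proportional control $\omega(t)=\exp(kQt)\,\omega(0)$, where $Q$
is the directed Laplacian. This matrix exponential is invertible and fixes
constant vectors, so frequencies that differ initially never agree exactly.

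When $l=0$, centering is a consensus problem, and relay feedback is known to give
consensus in finite time without a schedule~\cite{cortes,chen,doost}. The main new
content of this paper is therefore the treatment of latency. For unknown delays,
Liu et al.~\cite{liu} obtain asymptotic delayed synchronization on directed trees,
and Sharifi~\cite{sharifi} gives delay-dependent conditions for finite-time
consensus when a bound on the delays is known. Lenzen~\cite{lenzen} bounds the skew
between neighbors on undirected graphs. His model allows drifting frequencies and
measurement errors, which ours does not, and his conclusion is a bound rather
than exact agreement. We know of no earlier controller that reaches an exactly
centered equilibrium of~\eqref{eqn:model} in finite time, from buffer measurements
alone, when the latencies and frequencies are unknown.

Several of our ingredients are established. Following the most advanced clock
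goes back to Lamport~\cite{lamport}, and He et al.~\cite{he} use it, with exchanged
clock readings, to synchronize both rate and offset when delays are negligible.
The maximum cycle ratio and critical cycles come from max-plus
algebra~\cite{bcoq}, where taking maxima along an orbit is a standard way to build
an eigenvector~\cite{braker}. Estimating clock rates from a convex hull is a method
from network measurement~\cite{zhang}. Our formula for the closed-loop solution is
Skorokhod's reflection map~\cite{skorokhod}.

\subsection{Example: a line without latency}\label{s:line}

Consider a bidirectional line of $n$ nodes with $l=0$ and $x_i=i$, so that every
buffer is one frame from its offset. This is the steady state of proportional
control when $\wu=(\omega-k,\omega,\dots,\omega,\omega+k)$. Frame rotation with root
$r$ and pulse size $k_2$ moves the nodes to the phase of the root one at a time.
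This takes time at least $\sum_i|i-r|/k_2\ge(n^2-1)/(4k_2)$. Just before the
farthest node moves, its buffer is at least $(n-1)/2$ frames from its offset. With
the same limit $4\kappa=k_2$ on the added correction, the controller below finishes
by time $4(n-1)/k_2$, and no buffer is ever more than one frame from its offset
(Corollary~\ref{cor:zero}).

\subsection{Example: three nodes with latency}

Latency defeats the usual relay controller $c_i=K\sign(y_i)$. Take a bidirectional
line of three nodes, with latency $1$ each way between nodes 1 and 2, and latency
$2$ each way between nodes 2 and 3. Let $\wu=(\omega+1,\omega-1,\omega+1)$, with
steady initial conditions at time $0$. Both cycles have ratio $\omega$, so the
network is centerable. For $K\ge2$ the relay maintains $y=0$, and each node runs at
the average of the frequencies that it receives. The derivative of
$\tbeta_{1\to2}$ is $0$ on $(0,1)$ and $-1$ on $(1,2)$, so $\tbeta_{1\to2}(2)=-1$.
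For $t\ge2$,
\[
x_2(t)=\tfrac12\bigl(x_2(t-2)+x_2(t-4)\bigr),\qquad
\tbeta_{1\to2}(t)=\tfrac12\bigl(x_2(t-2)-x_2(t-4)\bigr).
\]
Hence $\tbeta_{1\to2}(t+2)=-\tfrac12\tbeta_{1\to2}(t)$, and there is no time after
which this buffer stays centered.

Suppose instead that each node follows its most advanced input, so that
$x_2(t)=\max\{x_2(t-2),x_2(t-4)\}$. Now the largest value of $x_2$ is never exceeded,
and it returns every two time units. The graph of $\theta_2$ therefore lies below a
line of slope $\wbar$ and touches it repeatedly. By Lemma~\ref{lem:slope}, the node
can read this slope exactly from a finite record of its own past. If it then never
runs slower than $\wbar$, it stays on the line from the next touch onward.

This is the idea of peak holding. Three difficulties remain. A node with bounded
correction might be too slow to follow a peak. A node cannot tell when its record is
long enough, and a wrong estimate corrupts the records of other nodes. Finally, the
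network need not be centerable.

\section{Formulation of the controller}

Each node has a timer that starts when its controller is switched on. It could be
driven, for example, by the uncorrected oscillator.

\begin{asm}\label{asm:timer}
The timer of node $i$ reads $\tau$ at time $t_i(\tau)=\alpha_i\tau-\sigma_i$, where
$\alpha_i$ is an unknown constant with $|\alpha_i-1|\le0.01$.
\end{asm}

\begin{defn}[Peak holding]\label{defn:ctrl}
Fix any $N_0>0$, and call $N_0,2N_0,4N_0,\dots$ the \emph{marks}. Node $i$ records
\[
\Gamma_i(t)=\int_{-\sigma_i}^t c_i(s)\,ds,\qquad
g_i(t)=\int_{-\sigma_i}^t\bigl(3\kappa-c_i(s)\bigr)\,ds .
\]
For each mark $N$, the node \emph{holds} during $[t_i(N),t_i(5N/4))$. While it holds,
its base correction $q_i(t)$ is the midpoint slope of $\Gamma_i$ on
$[t_i(3N/4),t_i(N)]$, clipped to $[-\kappa,\kappa]$. At all other times it
\emph{listens}, and $q_i(t)=-\kappa$. With
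\[
\eta_i(t)=\min\Bigl\{g_i(t),\ \max_{e\,:\,\dst(e)=i}\tbeta_e(t)\Bigr\}
\]
the correction is given by the relay
\[
c_i(t)=\begin{cases}q_i(t)&\text{if }\eta_i(t)<0\\ 4\kappa&\text{if }\eta_i(t)>0 .\end{cases}
\]
As usual for a relay, a solution may have any $c_i(t)\in[q_i(t),4\kappa]$ when
$\eta_i(t)=0$.
\end{defn}

Integrating against the local timer instead of $t$ changes neither the sign of
$\eta_i$ nor the midpoint slope, so the node does not need $t$. The term $g_i$
limits a node that is catching up to a correction of $3\kappa$. This leaves every
other node enough authority to follow it exactly.

If a cycle has zero latency, its nodes can all speed up merely because the others
do, and the solution is not unique. We exclude this by taking the \emph{least}
solution between consecutive \emph{events}, where an event is a switch-on or the
start or end of a hold. The phases of nodes that are not yet switched on are
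regarded as given. Write
\[
p_i(t)=\wu_i+q_i(t)-\wbar,\qquad
u_i(t)=\max_{e=j\to i}\bigl(x_j(t-l_e)+b_e\bigr),\qquad
h_i(t)=x_i(t)+g_i(t).
\]
Then $\eta_i=\min\{u_i,h_i\}-x_i$. The function $h_i$ is affine, with slope
$\wu_i+3\kappa-\wbar$, and is fixed at switch-on. Let $\mu=\omega^++3\kappa-\wbar$.

\begin{lem}\label{lem:sol}
Under Assumptions~\ref{asm:feas} and~\ref{asm:timer} the least solution exists for
all time, and it is the only solution if all latencies are positive. It has the
following properties.
\begin{enumerate}
\item[(a)] Once node $i$ is switched on, $p_i\le\dot x_i\le\mu$ and
  $\min\{u_i,h_i\}\le x_i\le h_i$.
\item[(b)] Let $0\le t_0\le t_1$, and let $\psi:[t_0-\lmax,t_1]\to\R^n$ be Lipschitz
  with $x\le\psi$ on $[t_0-\lmax,t_0]$. Suppose that on $[t_0,t_1]$
  \[
  \dot\psi_i\ge p_i\quad\text{for all }i,\qquad
  \psi_i(t)\ge\psi_j(t-l_e)+b_e\quad\text{for all }e=j\to i .
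  \]
  Then $x\le\psi$ and $u\le\psi$ on $[t_0,t_1]$.
\end{enumerate}
\end{lem}
\begin{proof}
A bounded time interval contains finitely many events, and we proceed from one to
the next. Let $[t_0,t_1]$ have no event in its interior, so that each $p_i$ is
constant there, and suppose (a) holds up to $t_0$. The second part of (a) holds at
switch-on, because then $h_i=x_i$. Let $\mathcal X$ be the set of continuations of the
past in which every running node has $p_i\le\dot x_i\le\mu$. For $x\in\mathcal X$ let
$z_i=\min\{u_i,h_i\}$ and
\[
(\Phi x)_i(t)=\max\Bigl\{x_i(t_0)+p_i\cdot(t-t_0),\
\max_{t_0\le s\le t}\bigl(z_i(s)+p_i\cdot(t-s)\bigr)\Bigr\}.
\]
The function $z_i$ has slope at most $\mu$, and $z_i(t_0)\le x_i(t_0)$. So
$(\Phi x)_i(t)-p_it$ is a running maximum with the correct initial value and with
slope in $[0,\mu-p_i]$. Hence $\Phi$ maps $\mathcal X$ to itself. It is also order
preserving, and continuous in the uniform norm.

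Let $x^0_i(t)=x_i(t_0)+p_i\cdot(t-t_0)$ and $x^{r+1}=\Phi x^r$. These iterates increase
and are uniformly Lipschitz, so they converge uniformly to a fixed point $x$. The
formula gives $x_i\ge z_i$. It also gives $x_i\le h_i$, since the slope of $h_i$
exceeds $p_i$. This proves (a). Where $x_i>z_i$ the running maximum is locally
constant, so $c_i=q_i$. Everywhere, $q_i\le c_i\le\omega^++3\kappa-\wu_i\le4\kappa$.
Thus $x$ is a solution.

Let $x'$ be any solution with the same past. Then $x'\ge x^0$. Suppose $x'\ge x^r$, so
that $z'\ge z^r$, and consider a time at which $x_i'<x_i^{r+1}$. If $x_i^{r+1}>z_i^r$
then $\dot x_i^{r+1}=p_i\le\dot x_i'$. Otherwise $x_i'<z_i^r\le z_i'$, so $c_i'=4\kappa$
and $\dot x_i'\ge\mu\ge\dot x_i^{r+1}$. So $x_i^{r+1}-x_i'$ cannot increase while it is
positive, and $x'\ge x^{r+1}$. Hence $x$ is least.

If all latencies are positive, then on a time step shorter than every latency $z_i$ is
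determined by the past. The relay is nonincreasing in $x_i$, so the distance between two
solutions cannot grow on that step. This gives uniqueness.

For (b), note that the least solution is still least when restarted at any time. We
may therefore split $[t_0,t_1]$ at the events and apply the iteration on each piece.
We have $x^0\le\psi$. If $x^r\le\psi$ then $z^r\le u^r\le\psi$, and so
$x^{r+1}\le\psi$ because $\dot\psi_i\ge p_i$. Now take the limit.
\end{proof}

From now on Assumptions~\ref{asm:feas} and~\ref{asm:timer} hold and $x$ is this
solution. We first bound the buffers, whether or not the estimates $q_i$ are correct.

\begin{lem}\label{lem:safe}
Let $T_0=R/\kappa+4\lmax$. For all $t\ge T_0$ and all edges $e$,
\begin{equation}\label{eqn:safe}
-4\kappa L_e\le\tbeta_e(t)\le0 .
\end{equation}
If $\tbeta(0)\le0$ and all frequencies are at most $\omega^++\kappa$ on $[-\lmax,0]$,
then~\eqref{eqn:safe} holds for all $t\ge0$.
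\end{lem}
\begin{proof}
Let $\nu=\omega^++\kappa-\wbar$. Then $\nu>0$ and $p_i\le\nu$, and for $t\ge0$ we have
$h_i(t)\ge x_i(0)+(\nu+\kappa)t$. On $[-\lmax,0]$ we have $\dot x_j\ge-4\kappa$, so
every $x_j$ is there at most $X=\min_ix_i(0)+R+4\kappa\lmax$. Apply
Lemma~\ref{lem:sol}(b) with $\psi_i(t)=X+\nu\max\{t,0\}$, which is admissible since
$b\le0$. For $t\ge T_0$ this gives $u_i(t)\le X+\nu t\le h_i(t)$. By
Lemma~\ref{lem:sol}(a) we then have $x_i\ge u_i$, that is, $\tbeta\le0$.

Under the additional hypotheses, take instead $\psi_i(t)=x_i(t)$ for $t\le0$ and
$\psi_i(t)=x_i(0)+\nu t$ for $t\ge0$. Each $\psi_j$ has slope at most $\nu$, so for $t\ge0$
\[
\psi_j(t-l_e)+b_e\le x_j(-l_e)+b_e+\nu t\le\psi_i(t).
\]
Hence $u_i\le\psi_i\le h_i$, and $\tbeta\le0$, for all $t\ge0$.

For the lower bound, let $C$ be a cycle through $e$ with $l(C)=L_e$. All frequencies are
at most $\omega^++3\kappa$, and $a(C)\ge\omega^-L_e$. So the sum in~\eqref{eqn:cycle} is at
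least $-4\kappa L_e$. Its terms are nonpositive, so each is at least $-4\kappa L_e$.
\end{proof}

Applying $\tbeta\le0$ along a walk $P$ from $j$ to $i$ shows how peaks travel:
\begin{equation}\label{eqn:travel}
x_i\bigl(t+l(P)\bigr)\ge x_j(t)+b(P)\qquad\text{for all }t\ge T_0 .
\end{equation}
The next lemma shows that one long period in which all nodes listen produces, at each
node, a level that is reached repeatedly and is not exceeded. The length of this period
does not depend on the errors made before it.

\begin{lem}\label{lem:peak}
There is a constant $H\ge\lmax$, equal to $\Delta$ if the network is centerable, with the
following property. Suppose $s\ge T_0$ and all nodes listen during $[s,s+H]$. Then there
is $v\in\R^n$, with $v_i\ge v_j+b_e$ for every edge $e=j\to i$, such that
\begin{enumerate}
\item[(a)] if $t\ge s+H$ and $p\le0$ on $[s,t)$, then $x\le v$ on $[s+H,t]$;
\item[(b)] for each $i$, every closed interval of length $H$ in $[s+H,\infty)$ contains a
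  time at which $x_i\ge v_i$;
\item[(c)] if $x\ge v$ throughout such an interval, then $x\ge v$ at all later times.
\end{enumerate}
\end{lem}
\begin{proof}
Let $s_1=s+\lmax$. Let $\xi_j$ be the maximum of $x_j$ on $[s,s_1]$, attained at time
$s_j^*$, and let $M=\max_j\xi_j$.

\emph{Centerable networks.} Here $b=0$. Take $H=\Delta$ and $v_i=M$ for all $i$. Part (a)
is Lemma~\ref{lem:sol}(b) with $t_0=s_1$ and $\psi=v$.

Suppose $\lmax>0$, and choose $j$ with $\xi_j=M$. By~\eqref{eqn:travel}, $x_i\ge M$ at time
$s_j^*+d(j,i)\le s+\Delta$. Node $i$ lies on a closed walk with latency
$\pi_i\in(0,\Delta]$, and $x_i(t+\pi_i)\ge x_i(t)$ for $t\ge T_0$. This gives (b) and (c).

Suppose $\lmax=0$. By~\eqref{eqn:travel}, all the $x_i$ are equal after $T_0$. A node with
$\wu_i=\omega^+$ has $p_i\ge0$ at all times, so the common value is nondecreasing. Hence
$x\ge v$ on $[s,\infty)$, which gives (b) and (c).

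\emph{Other networks.} Let $\mathcal K$ be the set of nodes that lie on critical cycles. By
Proposition~\ref{prop:eq}, $\mathcal K$ is nonempty and $\wbar>\omega^-$. A cycle that
avoids $\mathcal K$ has either $l(C)=0$ or $b(C)<0$. So we can choose $\gamma$ with
$0<\gamma\le\wbar-\omega^-$ such that $b(C)\le-\gamma\,l(C)$ for all of these cycles. Set
\[
\Lambda=n\lmax,\qquad H=2\Lambda+2n\|b\|_\infty/\gamma,
\]
and define
\[
v_i=\max\{\,\xi_j+b(P)\mid P\text{ is a walk from some }j\text{ to }i
\text{ that visits }\mathcal K\,\}.
\]
Appending an edge shows that $v_i\ge v_j+b_e$. Since $b\le0$, the maximum is attained by a
path $P_1$ from some $j$ to some $w\in\mathcal K$, followed by a path $P_2$ from $w$ to $i$.
In particular $v_i\le v_w+b(P_2)$. Using two paths that start from a node with $\xi_j=M$
shows also that $v_i\ge M-2n\|b\|_\infty$.

Let $C$ be a critical cycle through $w$. By~\eqref{eqn:travel}, $x_i\ge v_i$ at the times
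\[
s_j^*+l(P_1)+r\,l(C)+l(P_2),\qquad r=0,1,2,\dots
\]
The first is at most $s+2\Lambda$ and their spacing lies in $(0,\Lambda]$, which proves (b).

For (c), suppose $x\ge v$ on $[t',t'+H]$. Since $x_w(t+l(C))\ge x_w(t)$, we have $x_w\ge v_w$
on $[t',\infty)$. Hence $x_i\ge v_w+b(P_2)\ge v_i$ from time $t'+l(P_2)\le t'+H$ onward.

For (a), define
\[
\psi_i(t)=\sup_{j,P}\ \Bigl(\xi_j+b(P)-\gamma\max\{t-s_1-l(P),0\}\Bigr)
\]
where $P$ now ranges over all walks from $j$ to $i$. This function is at most $M$, and is
Lipschitz with constant $\gamma$. A listening node has $p_i\le\omega^--\wbar\le-\gamma$, so
$\dot\psi_i\ge p_i$ on $[s_1,s+H]$. The empty walk gives $\psi\ge x$ on $[s,s_1]$. Appending an
edge gives $\psi_i(t)\ge\psi_j(t-l_e)+b_e$. By Lemma~\ref{lem:sol}(b), $x\le\psi$ on
$[s_1,s+H]$.

A walk that visits $\mathcal K$ contributes at most $v_i$ to the supremum. Any other walk
decomposes into a path and cycles that avoid $\mathcal K$, so $b(P)\le-\gamma(l(P)-\Lambda)$,
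and it contributes at most $M-\gamma(t-s_1-\Lambda)$. Since $2\lmax\le\Lambda$, for
$t\ge s+H-\lmax$ this is at most $M-2n\|b\|_\infty\le v_i$. Thus $x\le v$ on
$[s+H-\lmax,s+H]$. Part (a) now follows from Lemma~\ref{lem:sol}(b) with $t_0=s+H$ and
$\psi=v$.
\end{proof}

The timers drift apart without bound, but the marks grow geometrically, so the listening
periods continue to overlap. Once the overlap is long enough, all further estimates are
exact.

\begin{lem}\label{lem:settle}
Let $N$ be a mark with $N\ge\max\{T_0/0.65,\ 12.5H,\ 200\sigma\}$. Then there is $v\in\R^n$,
with $v_i\ge v_j+b_e$ for every edge $e=j\to i$, such that $x(t)=v$ for all $t\ge1.1N$.
\end{lem}
\begin{proof}
We have $H\le0.08N$, and for $0\le\tau\le5N/4$
\[
|t_i(\tau)-\tau|\le0.0125N+0.005N<0.02N .
\]
Holds for earlier marks end by timer reading $5N/8$. Hence all nodes listen during
$[0.65N,0.98N]$, and all nodes hold during $[1.02N,1.23N]$. Apply Lemma~\ref{lem:peak} with
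$s=0.65N$, noting that $s+H\le0.73N$.

We claim that every estimate made for a mark $N'\ge N$ is $q_i=\wbar-\wu_i$. We use induction
over these estimates in order of time. Consider the one made by node $i$ at $t=t_i(N')$, and
suppose that all those made strictly earlier were exact. A listening node has $p_j\le0$, and a
node holding an exact estimate has $p_j=0$. So $p\le0$ on $[s,t)$, and $x_i\le v_i$ on
$[s+H,t]$ by Lemma~\ref{lem:peak}(a).

The window $[t_i(3N'/4),t]$ starts after $0.73N$, and each half of it has length
$\alpha_iN'/8>H$. By Lemma~\ref{lem:peak}(b), $x_i=v_i$ at a time strictly before its midpoint
and at a time strictly after it. Now $\Gamma_i$ differs from $x_i$ by an affine function of
slope $\wbar-\wu_i$. By Lemma~\ref{lem:slope}, this is the midpoint slope of $\Gamma_i$. It lies
in $[-\kappa,\kappa]$, so it is not clipped, and the claim follows.

Consequently $x\le v$ on $[s+H,\infty)$. On $[1.02N,1.23N]$ we have $p=0$, so each $x_i$ is
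nondecreasing there. By Lemma~\ref{lem:peak}(b) it reaches $v_i$ by time $1.02N+H\le1.1N$. Thus
$x=v$ on $[1.1N,1.23N]$. This interval is longer than $H$, so Lemma~\ref{lem:peak}(c) gives
$x\ge v$, and hence $x=v$, at all later times.
\end{proof}

The controller has two parameters. The bound $\kappa$ can be taken from the tolerance of the
oscillators. The first mark $N_0$ is arbitrary, and halving it adds one estimate per node.
Neither has to be tuned to the graph or the latencies. Our main result is the following.

\begin{thm}\label{thm:main}
Let the dynamics~\eqref{eqn:model} on a strongly connected graph be controlled as in
Definition~\ref{defn:ctrl}, under Assumptions~\ref{asm:feas} and~\ref{asm:timer}. Take the least
solution, which is the only one if all latencies are positive. Then $|c_i|\le4\kappa$, and the
following hold.
\begin{enumerate}
\item[(a)] The network settles in finite time, at frequency $\wbar$ and with some constant
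  relative occupancy $\beta^*$.
\item[(b)] If the network is centerable, then $\tbeta(t)=0$ and $\omega_i(t)=\wbar$ for all $i$
  and all
  \[
  t\ \ge\ 4R/\kappa+30\Delta+2N_0+500\sigma .
  \]
\item[(c)] In every case $-\kappa L_e\le\beta^*_e\le0$. Let $\beta'$ be the relative occupancy of
  any equilibrium. If $|\beta'_e|\le|\beta^*_e|$ for all $e$, then $\beta'=\beta^*$. If
  $|\beta'_e|\le\epsilon\,l_e$ for all $e$, then $|\beta^*_e|\le2\epsilon L_e$ for all $e$.
\item[(d)] We have $-4\kappa L_e\le\tbeta_e(t)\le0$ for all $t\ge R/\kappa+4\lmax$. After a
  simultaneous start from steady initial conditions, this holds for all $t\ge0$.
\end{enumerate}
\end{thm}
\begin{proof}
The bound on $c_i$ is part of the definition, and (d) is Lemma~\ref{lem:safe}.

Let $N$ be the least mark allowed by Lemma~\ref{lem:settle}. Since $\lmax\le H\le0.08N$, that
lemma and~\eqref{eqn:x} show that the network has settled at time $1.18N$, with
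$\beta^*_e=v_j+b_e-v_i\le0$. This proves (a). The sum of $\beta^*$ around a cycle $C$ is $b(C)$,
and so
\begin{equation}\label{eqn:res}
a(C)-\wbar\,l(C)=b(C)\le\beta^*_e\le0\qquad\text{for all }e\in C .
\end{equation}

If the network is centerable then $b=0$, so $\beta^*=0$. Also $H=\Delta$, and as the marks double,
\[
1.18N\le\max\{1.18N_0,\ 3.64\,T_0,\ 29.5\Delta,\ 472\sigma\}.
\]
Since $T_0\le R/\kappa+4\Delta$, this proves (b).

Part (c) is immediate if $\beta^*=0$, so suppose the network is not centerable. The first bound
follows from~\eqref{eqn:res} with $l(C)=L_e$, since $a(C)\ge\omega^-l(C)$. Let $\omega'$ be the
frequency of the other equilibrium, and let $C_0$ be a critical cycle.

Suppose $|\beta'|\le|\beta^*|$ entrywise. By~\eqref{eqn:res}, $\beta^*$ vanishes on $C_0$. Hence so
does $\beta'$, and $\omega'=\wbar$. Then $\beta'-\beta^*$ sums to zero around every cycle. It is
nonnegative, because $\beta^*\le0$, and so it is zero.

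Suppose instead that $|\beta'|\le\epsilon\,l$. Then $|a(C)-\omega'l(C)|\le\epsilon\,l(C)$ for every
cycle. Taking $C=C_0$ gives $\wbar\le\omega'+\epsilon$. Therefore
$a(C)-\wbar\,l(C)\ge-2\epsilon\,l(C)$ for every cycle, and~\eqref{eqn:res} completes the proof.
\end{proof}

By Proposition~\ref{prop:eq}, the hypothesis of (b) cannot be weakened, since without it no bounded
control centers the buffers even asymptotically. If each link has a reverse link of the same
positive latency, then $L_e\le2l_e$. In that case (c) says that $\max_e|\beta^*_e|/l_e$ is within a
factor of four of its minimum over all equilibria.

We next specialize to the setting of~\cite{rotation}, including its proportional stage.

\begin{cor}\label{cor:zero}
Suppose $l=0$ and $\tbeta(t^0)=0$ for some $t^0$. Run proportional control until any time $t_1$ at
which the frequencies have spread at most $\kappa$. Then freeze the term $ky(t_1)$ and add the
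controller of Definition~\ref{defn:ctrl}. The least solution has $\tbeta(t)=0$ for all
$t\ge t_1+R/\kappa$, where $R$ is the spread of $\theta(t_1)-\theta(t^0)$. If the frequencies at $t_1$
are equal and all links are bidirectional, then also
$\|\tbeta(t)\|_\infty\le\|\tbeta(t_1)\|_\infty$ for all $t\ge t_1$.
\end{cor}
\begin{proof}
Move the time origin to $t_1$ and absorb $ky(t_1)$ into $\wu$. The first claim is
Theorem~\ref{thm:main}(d) with $L_e=0$. If the frequencies are equal then each $h_i$ has slope $\mu$,
so $u_i-h_i$ is nonincreasing. By Lemma~\ref{lem:sol}(a),
\[
u_i(t)-x_i(t)\le\max\{0,u_i(t)-h_i(t)\}\le\max\{0,u_i(0)-x_i(0)\}\le\|\tbeta(0)\|_\infty .
\]
The left side is the largest relative occupancy at node $i$, and
$\tbeta_{i\to j}=-\tbeta_{j\to i}$.
\end{proof}

\section{Limits of performance}

We compare the time in Theorem~\ref{thm:main}(b) with that of much better informed controllers. Call
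a deterministic controller \emph{local} if, for every node $i$ and time $t$, the correction $c_i$ on
$[0,t]$ is unaffected by changing $a_e$ on edges whose endpoints $j$ both have $d(j,i)>t$. This says
only that information travels no faster than frames. The nodes may know the graph, the latencies, the
frequencies and the true time, and may send arbitrary messages along the links. Part (b) below is an
indistinguishability argument of the kind usual in clock synchronization~\cite{lundelius}.

\begin{thm}\label{thm:lower}
Let control begin at time $0$.
\begin{enumerate}
\item[(a)] Suppose a centerable network satisfies Assumption~\ref{asm:feas}. If a control with
  $|c_i|\le4\kappa$ makes it settle with centered buffers at time $T$, then $T\ge R/(9\kappa)$.
\item[(b)] Fix any strongly connected graph in which each link has a reverse link of the same positive
  latency, any local controller, and any $\epsilon>0$. There is a centerable instance on this graph,
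  satisfying Assumption~\ref{asm:feas} and with $R\le\epsilon$, that does not settle with centered
  buffers before time $\Delta/5$.
\end{enumerate}
\end{thm}
\begin{proof}
Suppose the network has settled with centered buffers at time $T$. If $\lmax>0$, its frequency is
$\wbar$ by~\eqref{eqn:cycle}, so $x$ is constant from $T$ onward. Whether or not $\lmax>0$,
\eqref{eqn:x} then shows that all entries of $x(T)$ are equal. The spread of $x$ starts at $R$ and
changes at rate at most $8\kappa+\kappa$. This proves (a).

For (b), let $\delta=\max_{i,j}d(j,i)$, attained by nodes $i$ and $j$, and let $U$ be the set of nodes
at distance less than $\delta/2$ from $i$. Consider three centerable instances, in each of which all
uncontrolled frequencies equal $\omega$.
\begin{enumerate}
\item Let $a=\omega l$, and let every phase equal $\omega t$ for $t\le0$.
\item Modify the first instance by adding $\epsilon$ to $a_e$ on edges leaving $U$, and subtracting
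  $\epsilon$ on edges entering $U$.
\item Let $a=\omega l$, and let every phase equal $(\omega+\kappa)t$ for $t\le0$.
\end{enumerate}
All three satisfy Assumption~\ref{asm:feas}, with $\wbar=\omega$ and $R\le\epsilon$. Suppose that all
three have settled with centered buffers at time $T$.

If $T<l_e$ for some edge $e$, then in the third instance $\tbeta_e$ has derivative $\kappa$ on
$(T,l_e)$. This is impossible, so $T\ge\lmax$.

Both endpoints of each edge that enters or leaves $U$ are at distance at least $\delta/2-\lmax$ from
$i$ and from $j$. If $T<\delta/2-\lmax$, then by locality $\theta_i(T)-\theta_j(T)$ is the same in the
first two instances. But it must be $0$ in the first and $-\epsilon$ in the second. So
$\delta\le2T+2\lmax$, and $\Delta=\delta+\lmax\le2T+3\lmax\le5T$.
\end{proof}

Thus, on each such graph, the best worst-case settling time over centerable instances with $R\le R_0$,
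among local controllers with $|c_i|\le4\kappa$ and a simultaneous start, has order $R_0/\kappa+\Delta$.
Peak holding attains this order, apart from the term $2N_0$, without knowing the graph.

The bound $\kappa L_e$ in Theorem~\ref{thm:main}(c) also cannot be improved in general by more than a
factor of four. Take a bidirectional line of four nodes with all latencies equal to $1$, steady initial
conditions, and $\wu=(\omega^+,\omega^+,\omega^-,\omega^-)$. In any equilibrium, the sums of the
relative occupancies on the two end cycles differ by $2\kappa$. So one of these four buffers is at
least $\kappa/2=\kappa L_e/4$ from its offset.

\section{Conclusions}

In the fluid model with feasible offsets, exact buffer centering in finite time needs no spanning tree,
no network-wide schedule and no prior agreement of frequencies, and it is compatible with unknown
latencies. Following the most advanced input preserves the peaks of the phase error. These peaks reveal
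the required frequency to every node, and holding that frequency completes the centering. When the
latencies make centering impossible, the same controller settles at a Pareto optimal equilibrium with a
local bound on each buffer.

The results have limits. They assume an ideal relay, unquantized measurements, and constant frequencies
and latencies, and we prove nothing about sampled implementations. Each node must maintain the concave
majorant of a record whose length doubles from one mark to the next. With cycles of zero latency we make
no claim about solutions other than the least. For networks that are not centerable, our bound on the
settling time depends on the gap $\gamma$ in Lemma~\ref{lem:peak}, and we do not claim that it is
optimal. Extending the analysis to the frame-accurate model of~\cite{bms} is a natural next step.

\end{document}
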